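# Convex Programming for Nonlinear Recurrent Models without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex program of Bahmani and Romberg for recovering a recurrent model with $n$ states and $p$ inputs from one trajectory of length $T$. We prove that the smallest eigenvalue of the Gram matrix is at least of order $T$, with probability $1-\delta$, once $T\gtrsim n+p+\log(1/\delta)$. The state matrix is arbitrary and may be explosive. The nonlinearity need not be close to linear, and the input needs a density but no moments. The bound has the optimal dependence on the norm of the state matrix. Exact recovery begins precisely at $T=n+p$, and the eigenvalue is of order $T$ from $T=(1+\gamma)(n+p)$ on, for any fixed $\gamma>0$. The density assumption cannot be dropped: we show that the earlier theorem, as stated, fails for Rademacher inputs.

## 1 Introduction

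Let $f:\mathbb R^n\to\mathbb R$ be a known differentiable convex function. Starting from a deterministic $x_0$, the states evolve by
$$x_t=\nabla f(Ax_{t-1}+Bu_{t-1}).\tag{1}$$
The weights $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times p}$ are unknown, and the inputs $u_t$ are independent with the law of a random vector $u$. Recurrent networks with an increasing entrywise activation correspond to separable $f$.

**Problem.** For which $T$ does the trajectory $(u_t,x_t)_{t\le T}$ determine $A$ and $B$, and how well conditioned is the recovery?

Fix a scale $\beta>0$ and put
$$d=n+p,\qquad C_\star=\begin{bmatrix}A&\beta^{-1}B\end{bmatrix},\qquad z_t=\begin{bmatrix}x_t\\ \beta u_t\end{bmatrix}.$$
We write $\|\cdot\|$ for Euclidean and operator norms and $\mathrm{TV}$ for total variation distance. The symbol $\gtrsim$ hides only an absolute constant, which in hypotheses is taken sufficiently large.

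### 1.1 Related work

For linear systems, Simchowitz et al. (2018) give finite-sample bounds when the spectral radius is at most one. Faradonbeh et al. (2018) and Sarkar and Rakhlin (2019) allow explosive eigenvalues of geometric multiplicity one. Asymptotic results cover scalar autoregressions with arbitrary roots (Lai and Wei, 1983) and repeated explosive eigenvalues (Nielsen, 2008; Phillips and Magdalinos, 2013).

Oymak (2019) treats (1) with Gaussian inputs, $\|A\|<1$, and an entrywise activation with slopes in $[\lambda,1]$. He needs $T\gtrsim L\rho^2d$. Here $\rho=\kappa^2/(\lambda^2(1-\|A\|^2))$, $\kappa$ is the condition number of $B$, and $L$ is of order $1+\log(n\rho)/\log(1/\|A\|)$. For unstable systems he uses independent trajectories.

The closest result is Theorem 1 of Bahmani and Romberg (2020), which we cite in its arXiv version. It takes $f$ strongly convex and $\Lambda$-smooth, and it further assumes that

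- the dynamics contract, that is, $\Lambda\|A\|<1$;
- $\nabla f$ is nearly linear;
- $u$ is isotropic and subexponential, with independent symmetric coordinates;
- the columns of $B$ are well spread, and any $p-1$ of them span $\mathbb R^n$.

Its horizon is at least of order $Ld$, where the stride $L$ is logarithmic in the dimension and diverges as $\Lambda\|A\|\to1$.

Later work has mostly used the additive model $x_t=\phi(Ax_{t-1})+u_{t-1}$ with unobserved $u_t$. Foster et al. (2020) and Sattar and Oymak (2022) assume stability. Jain et al. (2021, Theorem 1) dispense with mixing. For sub-Gaussian noise they bound the Gram matrix from below when $T\gtrsim n\log R+\log(1/\delta)$, where $R$ bounds the normalized squared states. For a geometric growth rate $\varrho$, this can hold only if $\varrho\le1+O(1/n)$. Siriya et al. (2024) treat linearly parametrized nonlinear systems of subexponential growth. These papers also prove statistical rates under noise, which we do not pursue.

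All of these nonlinear results rely on forgetting or on an upper bound for the states. We use neither, and we replace the four conditions above by a density for $u$ and $\operatorname{rank}B=n$. To our knowledge, the horizon $T\asymp d$ with an absolute constant is new even for contractive models with Gaussian inputs.

Several ingredients are borrowed. Conditioning on part of a Markov process to make the rest independent is the coding device of Besag (1974). The use of small-ball probabilities and VC bounds follows Koltchinskii and Mendelson (2015) and Bahmani and Romberg. Averaging over perturbed directions is the PAC-Bayesian method of Oliveira (2016) and Mourtada (2022). Steering one copy of a process onto another by shifting its noise is standard in ergodic theory (Hairer et al., 2011).

### 1.2 The estimator

Bahmani and Romberg proposed
$$\hat C\in\operatorname*{argmin}_{C\in\mathbb R^{n\times d}}\ \sum_{t=1}^T f(Cz_{t-1})-\langle x_t,Cz_{t-1}\rangle.\tag{2}$$
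By (1), the gradient of this convex objective vanishes at $C_\star$. If $f$ is strictly convex, the minimizer is unique whenever
$$\Sigma=\sum_{t=0}^{T-1}z_tz_t^\top$$
is invertible. If $f$ is $\lambda$-strongly convex, the objective is $\lambda\,\lambda_{\min}(\Sigma)$-strongly convex. The task is therefore to bound $\Sigma$ from below.

### 1.3 Assumptions

**Assumption 1 (regularity of $f$).** The function $f$ is $\lambda$-strongly convex and $\Lambda$-smooth. Thus $\phi=\nabla f$ satisfies
$$\langle\phi(y)-\phi(y'),y-y'\rangle\ge\lambda\|y-y'\|^2,\qquad\|\phi(y)-\phi(y')\|\le\Lambda\|y-y'\|.\tag{3}$$

The ratio $\Lambda/\lambda$ is unrestricted. Every leaky ReLU with positive slope is covered, although the plain ReLU is not.

**Assumption 2 (regularity of the input).** The vector $u$ has a density.

For $\eta\in(0,1)$, let $\sigma_\eta$ be the largest number such that
$$\mathrm{TV}(u+h,u)\le\eta\quad\text{whenever }\|h\|\le\sigma_\eta,$$
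and set $\sigma=\sigma_{1/24}$. Translation is continuous in $L^1$, so $\sigma_\eta>0$. For many inputs this radius has a dimension-free lower bound. The Fisher information of a density $\pi$ on $\mathbb R$ is $4\|(\sqrt\pi)'\|_{L^2}^2$, taken to be infinite unless $\sqrt\pi\in H^1$.

**Lemma 1.** If the coordinates of $u$ are independent, each with Fisher information at most $J$, then $\mathrm{TV}(u+h,u)\le\sqrt J\|h\|/2$. Hence $\sigma_\eta\ge2\eta/\sqrt J$.

*Proof.* We have $\|\sqrt{\pi_i}(\cdot-h_i)-\sqrt{\pi_i}\|_{L^2}^2\le Jh_i^2/4$, so the Hellinger affinity in coordinate $i$ is at least $1-Jh_i^2/8$. The product $H$ of these affinities is at least $1-J\|h\|^2/8$. Finally, $\mathrm{TV}^2\le1-H^2\le2(1-H)$. ∎

In particular, $\sigma\ge1/12$ for standard Gaussian, Laplace or Cauchy coordinates.

**Assumption 3 (rank).** The matrix $B$ has rank $n$.

This is necessary for a result valid for every $A$, as the case $A=0$, $x_0=0$, $f=\|\cdot\|^2/2$ shows. We write
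$$s=\lambda_{\min}^{1/2}(BB^\top),\qquad\kappa=\|B\|/s,\qquad a=\Lambda\|A\|.$$
No bound on $a$ is imposed.

## 2 Main result

**Theorem 1.** Let Assumptions 1–3 hold, and let $\delta\in(0,1)$. For any integer $L\ge3$ put
$$\theta_x=\frac{\sigma\lambda s}{\max\{1,a^{L-1}\}},\qquad\theta_u=\frac{\sigma\beta}{\max\{1,\kappa a^{L-2}\}}.$$
If $T\gtrsim L\,(d+\log(L/\delta))$, then with probability at least $1-\delta$,
$$\Sigma\succeq\frac{T}{1024}\begin{bmatrix}\theta_x^2I_n&0\\0&\theta_u^2I_p\end{bmatrix},\tag{4}$$
and (2) returns $C_\star$. In particular, with $L=3$, the condition $T\gtrsim n+p+\log(1/\delta)$ gives
$$\lambda_{\min}(\Sigma)\ge\frac{\sigma^2\theta^2}{1024}\,T,\qquad\theta:=\min\left\{\frac{\lambda s}{\max\{1,a^2\}},\ \frac{\beta}{\max\{1,\kappa a\}}\right\}.\tag{5}$$

The horizon for (5) does not depend on $f$, $A$, $B$ or the input law. Proposition 1 shows that the factors $a^2$ and $\kappa a$ cannot be improved.

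For comparison, the constant that plays the role of $\theta$ in the theorem of Bahmani and Romberg is at most $\min\{\lambda s,\beta\}$. Our $\theta$ equals this value whenever $a\le1$ and $\beta\ge\lambda\|B\|$. If $0<a<1$ and $\beta$ is arbitrary, the stride $L=3+\lfloor\log\kappa/\log(1/a)\rfloor$ gives $\theta_x=\sigma\lambda s$ and $\theta_u=\sigma\beta$.

The next theorem identifies the leading constant in the horizon.

**Theorem 2.** Let Assumptions 2 and 3 hold.

(a) If $f$ is strictly convex and $T\ge n+p$, then (2) returns $C_\star$ almost surely. If $T<n+p$, the data do not determine $C_\star$.

(b) Let Assumption 1 hold and let $\gamma\in(0,1]$. There are $c,\eta>0$, depending only on $\gamma$ and $\kappa\Lambda/\lambda$, with the following property. If $T\ge\max\{(1+\gamma)(n+p),\,300/\gamma^2\}$, then with probability at least $1-e^{-T}$,
$$\lambda_{\min}(\Sigma)\ge c\,\frac{\sigma_\eta^2\min\{\lambda s,\beta\}^2}{(1+\kappa a)^4}\,T.$$

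Part (a) includes saturating activations such as $\tanh$.

If the coordinates of $u$ have a discontinuous density, $\sigma$ may decrease with $p$. That dependence can be traded for a logarithmic factor in the horizon.

**Theorem 3.** Let Assumptions 1–3 hold. Suppose the coordinates of $u$ are independent with laws $(1-\alpha)\pi_i+\alpha\pi_i'$, where $\pi_i$ has Fisher information at most $J$, $\pi_i'$ is any law, and
$$288\sqrt\alpha\,\kappa\max\{a,\Lambda/\lambda\}\le1.$$
Let $L\ge3$ be an integer with $2^{L-3}\ge1/(\sigma\sqrt J)$. If $T\gtrsim L(d+\log(L/\delta))$, then $\lambda_{\min}(\Sigma)\gtrsim\theta^2T/J$ with probability at least $1-\delta$, where $\theta$ is as in (5).

By Lemma 9, any i.i.d. coordinates with an almost everywhere continuous density have such a decomposition, with $J$ depending only on that density and on $\alpha$. Summing coordinatewise distances gives $\sigma\ge1/(12\sqrt p)$ for the uniform law on $[-1,1]^p$. It gives $\sigma\ge(24p)^{-3}$ for the cubed Gaussians simulated by Bahmani and Romberg. In both cases $L=O(\log(2p))$ suffices.

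Theorem 1 and its proof have two further consequences. The second concerns the model of Foster et al. and Jain et al.

**Corollary 1.** Add disturbances $\xi_t$ to the right side of (1), where the sequence $(\xi_t)$ is independent of the inputs and otherwise arbitrary. Then (4) and (5) still hold with the stated probability, and on the event (5),
$$\|\hat C-C_\star\|_F\le\frac{32}{\lambda\sigma\theta}\Big(\frac1T\sum_{t=1}^T\|\xi_t\|^2\Big)^{1/2}.$$

**Corollary 2.** Let $x_t=F(x_{t-1})+u_{t-1}$, where $F:\mathbb R^n\to\mathbb R^n$ is $a$-Lipschitz and $u$ has a density. If $T\gtrsim n+\log(1/\delta)$, then with probability at least $1-\delta$,
$$\lambda_{\min}\Big(\sum_{t=1}^Tx_tx_t^\top\Big)\gtrsim\frac{\sigma^2T}{\max\{1,a^2\}}.$$

## 3 Examples

The first example shows that Theorem 1 is sharp in $a$ and $\kappa$. It solves the recursion backwards, as Nielsen (2008) and Phillips and Magdalinos (2013) do.

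**Proposition 1.** For all $a\ge2$ and $\kappa\ge1$ there is a model with these parameters, standard Gaussian inputs and $\lambda=\Lambda=s=1$ for which the following holds. For each $T\ge p$, with probability at least $1-e^{-T/2}$, any bound $\Sigma\succeq T\operatorname{diag}(\vartheta_x^2I_n,\vartheta_u^2I_p)$ has
$$\vartheta_x\le12/a^2,\qquad\vartheta_u\le12\beta/(\kappa a).$$

*Proof.* Choose an integer $m\ge2$ with $a^{m-1}\ge\kappa$. Let $n=p=m(m+1)$, and split vectors into $m$ blocks of size $m+1$. Take $f=\|\cdot\|^2/2$, let $A$ be $a$ times the cyclic shift of the blocks, and let $B=\operatorname{diag}(\kappa I,I,\dots,I)$.

Choose a unit vector $q$ supported on the first block, with that block orthogonal to all $m$ blocks of $x_T$. Then $q^\top A^{-j}x_T=0$ for all $j$. For $w=C_\star^\top q$ and $t<T$ we obtain
$$w^\top z_t=q^\top x_{t+1}=-\sum_{j=1}^{T-1-t}q^\top A^{-j}Bu_{t+j}.$$
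The row $q^\top A^{-j}B$ has norm $\kappa a^{-j}$ if $m$ divides $j$, and norm $a^{-j}$ otherwise. These norms sum to at most $2/a+2\kappa a^{-m}\le4/a$.

The Gaussian matrix $U=[u_0,\dots,u_{T-1}]$ satisfies the standard bound $\|U\|\le\sqrt p+2\sqrt T\le3\sqrt T$ with probability at least $1-e^{-T/2}$. The triangle inequality then gives $w^\top\Sigma w\le144T/a^2$. The state and input parts of $w$ have norms $a$ and $\kappa/\beta$, which proves the claim. ∎

The second example explains the need for Assumption 2.

**Proposition 2.** For every $\varepsilon\in(0,1)$ there are $n$, a unit vector $w\in\mathbb R^n$, and a $(1-\varepsilon)$-strongly convex, $(1+\varepsilon)$-smooth $f$ with $\nabla f(0)=0$, for which the following holds. Let $x_0=0$, $B=[I_n\ I_n]$ and $u_t\in\{\pm1\}^{2n}$. Then $A=\frac12ww^\top$ and $A=-\frac12ww^\top$ produce the same trajectory, and $\Sigma$ is singular for every $T$.

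*Proof.* Choose $n$ with $H_n=\sum_{i\le n}1/i\ge16/\varepsilon^2$. Put $w_i=(iH_n)^{-1/2}$, $P=I-ww^\top$ and $\mathcal Q=\{-2,0,2\}^n$. If a difference $v$ of two points of $\mathcal Q$ has $k$ nonzero entries, then $\|v\|\ge2\sqrt k$ and
$$|w^\top v|\le4\sum_{i\le k}w_i\le8\sqrt{k/H_n}\le\varepsilon\|v\|.$$
Thus $\|Pv\|^2\ge(1-\varepsilon^2)\|v\|^2$.

At each $y\in\mathcal Q$, prescribe the value $\|Py\|^2/2$ and the gradient $Py$. With $\mu=1-\varepsilon$ and $M=1+\varepsilon$, the condition of Lemma 10 reads
$$2\varepsilon\|Pv\|^2\ge(2\varepsilon-1)\|Pv\|^2+(1-\varepsilon^2)\|v\|^2,$$
which is the inequality just proved. So an $f$ with the required regularity has $\nabla f(y)=Py$ on $\mathcal Q$.

Since $Bu_t\in\mathcal Q$ and $AP=0$, induction gives $x_t=PBu_{t-1}$ for both choices of $A$. In particular, $w^\top x_t=0$ for all $t$. ∎

For small $\varepsilon$, Rademacher inputs and $\beta\ge1$, this model meets every hypothesis of Theorem 1 of Bahmani and Romberg:

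- The map $\nabla f-\mathrm{id}$ is $\varepsilon$-Lipschitz, so their near-linearity condition holds with the matrix function $F\equiv I$.
- The dynamics contract, and the inputs are sub-Gaussian.
- The columns of $B$ have norm one, and deleting any column leaves smallest singular value one.
- Their constant $\theta$ is therefore $0.6-O(\varepsilon)$, uniformly in $n$.

That theorem is thus false as stated. In the proof of their Lemma 6, $F$ acts on the half-sum of two input terms, whereas their assumption supplies the half-difference. Our example does not settle the case of discrete inputs with an entrywise activation.

## 4 Proof of the main result

Write $y_t=Ax_{t-1}+Bu_{t-1}$ and $B^+=B^\top(BB^\top)^{-1}$. Under Assumption 1, replace $x_t$, $A$, $B$ and $\phi$ by $x_t/(\lambda s)$, $\lambda A$, $B/s$ and $\phi(s\,\cdot)/(\lambda s)$. This preserves the recursion, $a$, $\kappa$ and $\Lambda/\lambda$. Since $\beta$ only scales the second block of $z_t$, we may assume $\lambda=s=\beta=1$. Then
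$$\|B^+\|=1,\quad\|B\|=\kappa,\quad\Lambda\ge1,\quad\|A\|\le a,\quad\|A\phi(y)-A\phi(y')\|\le a\|y-y'\|.$$

Our couplings run two copies of the recursion from the same state, the second marked with primes. Let $h_t$ be a function of their joint past. To *request the shift* $h_t$ means to couple $u_t+h_t$ and $u_t'$ maximally, as in Lemma 7. Each copy then has i.i.d. inputs with the correct law. The request *succeeds* if $u_t'=u_t+h_t$. If $\|h_t\|\le\sigma_\eta$, it fails with conditional probability at most $\eta$. A zero request never fails.

**Proof of Theorem 1.** We condition on every $L$th state, which makes the intervening pieces exactly independent. The conditioning could remove the randomness of a piece in some directions, and those directions depend on the whole trajectory. The following lemma rules this out uniformly, provided each piece can be moved with its endpoints fixed. Lemmas 2–6 are proved in Appendix A.

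**Lemma 2 (uniform lower bound).** Let $S_0\in\mathbb R^n$ and $(Y_k,S_k)\in\mathbb R^d\times\mathbb R^n$, $1\le k\le N$, be random. Suppose that, given $S_0$ and the earlier pairs, $(Y_k,S_k)$ has law $Q_k(S_{k-1},\cdot)$. Let $G_k:\mathbb R^d\to\mathbb R^d$ be continuous, with
$$\langle G_k(y)-G_k(y'),y-y'\rangle\ge\|y-y'\|^2.\tag{6}$$
Suppose that for all $k$, $x$ and $\|v\|\le1$ there are coupled pairs $(Y,S)$ and $(Y',S')$, each of law $Q_k(x,\cdot)$, and an event $E\subseteq\{S=S'\}$, such that
$$\mathbb P(E^c)+4\,\mathbb E\big[\|G_k(Y')-G_k(Y+v)\|\mathbf 1_E\big]\le\tfrac18.\tag{7}$$
If $N\gtrsim d+\log(1/\delta)$, then $\sum_kG_k(Y_k)G_k(Y_k)^\top\succeq\frac N{128}I$ with probability at least $1-\delta$.

For use in Corollary 1, we allow $x_t=\phi_t(y_t)$ with deterministic maps $\phi_t$ that satisfy (3). Let $N=\lfloor(T-1)/L\rfloor$. Fix $\ell\in\{0,\dots,L-1\}$ and put $t_k=\ell+(k-1)L+1$, continuing the process past $T$ if needed. For scales $r_x,r_u>0$ define
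$$S_k=x_{\ell+kL},\qquad Y_k=\Big(\frac{y_{t_k}}{r_x},\frac{u_{t_k}}{r_u}\Big),\qquad G_k(y,u)=\Big(\frac{\phi_{t_k}(r_xy)}{r_x},u\Big).\tag{8}$$
The pair $(Y_k,S_k)$ is a function of $S_{k-1}$ and $L$ fresh inputs. Condition (6) follows from (3), and
$$z_{t_k}=\operatorname{diag}(r_xI_n,r_uI_p)\,G_k(Y_k).$$

**Lemma 3 (exact steering).** With $r_x=\theta_x/2$ and $r_u=\theta_u/2$, the construction (8) satisfies (7).

Apply Lemma 2 with failure probability $\delta/L$ for each $\ell$, and add the bounds. The times $t_k$ cover $\{1,\dots,NL\}$ exactly once, and $NL\ge T/2$. This gives (4). ∎

**Proof of Corollary 1.** Condition on $(\xi_t)$ and take $\phi_t=\nabla f+\xi_t$ to obtain (4). In the original scale, let $\Delta=\hat C-C_\star$. Pairing the first-order condition for (2) with $\Delta$ and using (3) gives
$$\lambda\sum_t\|\Delta z_{t-1}\|^2\le\sum_t\langle\xi_t,\Delta z_{t-1}\rangle.$$
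Now apply Cauchy–Schwarz and (5). ∎

**Proof of Corollary 2.** Let $r=\sigma/\max\{1,a\}$. Use Lemma 2 in dimension $n$, with $S_k=x_{2k}$, $Y_k=x_{2k-1}/r$ and $G_k=\mathrm{id}$. In each block, request $h_0=rv$ and then $h_1=F(x_1)-F(x_1')$. Both succeed with probability at least $1-2/24$, in which case $Y'=Y+v$ and $S'=S$. ∎

**Proof of Theorem 2(a).** Let $t<d$ and $V_t=\operatorname{span}(z_0,\dots,z_{t-1})$. We show that $z_t\notin V_t$ almost surely.

Both $V_t$ and $x_t$ are determined before $u_t$ is drawn. If $V_t$ does not contain $\{0\}\times\mathbb R^p$, the set $\{u:(x_t,\beta u)\in V_t\}$ is empty or a proper affine subspace. Hence $u_t$ avoids it almost surely.

Otherwise $t\ge1$ and $V_t=W_t\times\mathbb R^p$, where $W_t=\operatorname{span}(x_0,\dots,x_{t-1})\ne\mathbb R^n$. It suffices to show that $\mathbb P(W_t\ne\mathbb R^n,\ x_t\in W_t)=0$. Given $u_0,\dots,u_{t-2}$, the space $W_t$ is fixed and $y_t$ has a density. Take a nonzero $q\perp W_t$. By strict convexity, $\{y:q^\top\nabla f(y)=0\}$ meets each line parallel to $q$ at most once. It is therefore a null set, as required.

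So $\Sigma$ is almost surely invertible for $T\ge d$. If $T<d$, some $w\ne0$ is orthogonal to $z_0,\dots,z_{T-1}$, and every matrix $C_\star+qw^\top$ produces the same data. ∎

**Proof of Theorem 2(b).** Here we must use nearly every time step. Put $\omega_t=u_t+B^+Ax_t$, so that $x_{t+1}=\phi(B\omega_t)$. The vector $\zeta_t=(x_t,\omega_t)$ is the image of $z_t$ under a fixed invertible matrix of norm at most $1+a$. Hence
$$\lambda_{\min}(\Sigma)\ge(1+a)^{-2}\lambda_{\min}\Big(\sum_{t<T}\zeta_t\zeta_t^\top\Big).\tag{9}$$

Set $L=\lceil16/\gamma\rceil$, $N=\lfloor T/L\rfloor$, $K=2\Lambda\kappa$ and $r=\sigma_\eta/(1+\kappa a)$, where $\eta\le1/L$ is chosen below. Note that $T\ge L^2$. Split $\{0,\dots,NL-1\}$ into $N$ consecutive blocks of length $L$. Call a time *interior* if it is neither first nor last in its block.

Let $b_t=0$ at the last time of each block. Let the other $b_t$ be uniform on $[0,r]$, independent of each other and of the trajectory. For $v$ in the unit ball of $\mathbb R^p$ and interior $t$, define
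$$\tilde\zeta_t=\big(\phi(B\omega_{t-1}+b_{t-1}Bv),\ \omega_t+b_tv\big).$$

**Lemma 4 (shifted blocks).** There is a copy $(\zeta_t')$ of $(\zeta_t)$ such that, outside an event of probability at most $2^N(L\eta)^{N/L}$, we have $\zeta_t'=\tilde\zeta_t$ at all interior times of all but at most $N/L$ blocks.

Let $\mathcal W_v$ consist of the unit vectors $q=(q_1,q_2)\in\mathbb R^n\times\mathbb R^p$ that satisfy at least one of the following:

(i) $q_2^\top v\ge1/4$;

(ii) $q_1^\top(\phi(y+bBv)-\phi(y))\ge b/4$ for all $y$ and all $b\ge0$.

**Lemma 5 (lower bound for the shifted rows).** For every fixed set $\mathcal T$ of $m\ge1$ interior times and every $\tau\in(0,1)$,
$$\mathbb P\Big(\inf_{q\in\mathcal W_v}\sum_{t\in\mathcal T}(q^\top\tilde\zeta_t)^2<\tau^2r^2m\Big)\le(7K/\tau)^d(34\tau)^m.$$

Take a $1/K$-net of the unit ball of $\mathbb R^p$ with at most $(3K)^p$ points. The corresponding sets $\mathcal W_v$ cover the unit sphere. Indeed, if $\|q_2\|\ge1/2$, a net point within $1/K$ of $q_2/\|q_2\|$ gives (i). Otherwise $\|q_1\|\ge1/2$, and we take $v$ within $1/K$ of $B^+q_1/\|q_1\|$. By (3), the left side of (ii) is then at least $b\|q_1\|(1-\Lambda\kappa/K)\ge b/4$.

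After at most $N/L$ blocks are removed, the number $m$ of interior times satisfies
$$m\ge(L-2)(1-1/L)N\ge(1-4/L)T\ge(1-\gamma/4)T.$$
Since $d\le(1-\gamma/2)T$, we have $m-d\ge\gamma T/4$. Also $N/L\ge T/(2L^2)$.

For each net point $v$, combine Lemmas 4 and 5 with a union bound over the at most $2^N$ sets of removed blocks. This controls the infimum over $\mathcal W_v$ for $(\zeta_t')$, and hence for $(\zeta_t)$. Summing over $v$ gives
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_{t<T}\zeta_t\zeta_t^\top\Big)<\frac{\tau^2r^2T}2\Big)\le(6K)^T\Big[(L\eta)^{T/(2L^2)}+(238K)^T\tau^{\gamma T/4}\Big].$$
Choose $\eta$ and $\tau$, depending only on $\gamma$ and $K$, so that the right side is at most $e^{-T}$. Then (9) completes the proof. ∎

**Proof of Theorem 3.** Repeat the proof of Theorem 1 with the next lemma in place of Lemma 3. ∎

**Lemma 6 (approximate steering).** Under the hypotheses of Theorem 3, let $\tau=1/(72\sqrt J)$. Then (8) satisfies (7) with
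$$r_x=\frac{\tau}{2\max\{1,a^2\}},\qquad r_u=\frac{\tau}{2\max\{1,\kappa a\}}.$$

## Appendix A. Proofs for technical lemmas

**Proof of Lemma 2.** Disintegrate $Q_k(x,dy\,dx')=P_k(x,dx')\,\nu_k(x,x';dy)$. The joint law then factors, which shows two things. First, $(S_k)$ is a Markov chain. Second, given $S_0,\dots,S_N$, the $Y_k$ are independent with laws $\nu_k=\nu_k(S_{k-1},S_k;\cdot)$.

*Step 1: a fixed shift.* Let $\psi(t)=\min\{1,(4|t|-1)_+\}$. This function is 4-Lipschitz, vanishes for $|t|\le1/4$, and equals one for $|t|\ge1/2$. Define
$$D_k(v)=\sup_{\|w\|\le1}\int\big[\psi(w^\top G_k(y+v))-\psi(w^\top G_k(y))\big]\,\nu_k(dy)\ \in[0,1].$$
The integral is continuous in $w$, so the supremum may be taken over a countable dense set. Hence $D_k(v)$ is jointly measurable in $(v,S_{k-1},S_k)$, and near-maximizers can be chosen measurably.

Fix $S_{k-1}=x$ and $\|v\|\le1$, and take the coupling in (7). For any measurable map $w(\cdot)$ into the unit ball,
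$$\begin{aligned}&\mathbb E\,\psi\big(w(S)^\top G_k(Y+v)\big)-\mathbb E\,\psi\big(w(S)^\top G_k(Y)\big)\\&\qquad=\mathbb E\Big[\psi\big(w(S)^\top G_k(Y+v)\big)-\psi\big(w(S')^\top G_k(Y')\big)\Big]\le\tfrac18.\end{aligned}$$
The inequality uses (7) and the fact that $w(S)=w(S')$ on $E$. Taking near-maximizers gives $\mathbb E[D_k(v)\mid S_0,\dots,S_{k-1}]\le1/8$. Since $e^t\le1+2t$ on $[0,1]$, the sum $D(v)=\sum_kD_k(v)$ satisfies $\mathbb Ee^{D(v)}\le e^{N/4}$.

*Step 2: all directions.* Let $\rho$ be the uniform law on the unit ball of $\mathbb R^d$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/2$,
$$\int e^{D(v)}\rho(dv)\le(2/\delta)\,e^{N/4}.\tag{10}$$
For a unit vector $w$, let $\rho_w$ be the law of $g\pm w/2$, where $g$ is uniform on the ball of radius $1/2$ and the sign is fair and independent. Then $\rho_w\le2^d\rho$. On the event (10), Jensen's inequality gives, for all unit $w$ simultaneously,
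$$\int D(v)\,\rho_w(dv)\le N/4+d\log2+\log(2/\delta).$$

By (6), the numbers $w^\top G_k(y+g+w/2)$ and $w^\top G_k(y+g-w/2)$ differ by at least one. One of them therefore has modulus at least $1/2$, and so
$$\int\psi(w^\top G_k(y+v))\,\rho_w(dv)\ge\tfrac12\qquad\text{for every }y.$$
Integrate against $\nu_k$, use the definition of $D_k$, and sum over $k$. On (10), every unit $w$ satisfies
$$\sum_k\nu_k\big(|w^\top G_k|>\tfrac14\big)\ge\frac N2-\int D\,d\rho_w\ge\frac N4-d-\log\frac2\delta.\tag{11}$$

*Step 3: the sample.* Condition on $S_0,\dots,S_N$, and apply Lemma 8 with failure probability $\delta/2$ to the independent vectors $G_k(Y_k)$. The set $\{z:|w^\top z|>1/4\}$ is a disjoint union of two open half-spaces. By (11), the number of $k$ with $|w^\top G_k(Y_k)|>1/4$ is at least
$$\frac N4-d-\log\frac2\delta-4\sqrt{2N(d+1)\log\frac{eN}{d+1}}-\sqrt{2N\log\frac2\delta}$$
for every unit $w$. This is at least $N/8$ when $N\gtrsim d+\log(1/\delta)$. Each such $k$ contributes at least $1/16$ to the quadratic form. ∎

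**Proof of Lemma 3.** Index the block so that it starts at time zero with $x_0=x_0'=x$. Write $v=(v_x,v_u)$. Request
$$h_0=r_xB^+v_x,\qquad h_1=r_uv_u,\qquad h_{L-1}=-B^+A(x_{L-1}'-x_{L-1}),$$
and request zero at the other times. The first two shifts have norm at most $\sigma$. If both succeed, then $Y'=Y+v$ and $\|y_2'-y_2\|\le ar_x+\kappa r_u$.

Each step with equal inputs multiplies this bound by $a$. Therefore
$$\|h_{L-1}\|\le a^{L-2}(ar_x+\kappa r_u)\le\sigma.$$
If the last request also succeeds, then $y_L'=y_L$, and so $S'=S$. Let $E$ be the event that all three requests succeed. Then $\mathbb P(E^c)\le3/24$, and the second term of (7) vanishes. ∎

**Proof of Lemma 4.** Fix a starting state and the values $b_t$ in one block. Let $\mu$ be the law of $(\omega_t)$ on that block, which has a density. Let $\mu_b$ be its translate by $(b_tv)$.

At each time in the block, request $h_t=b_tv-B^+A(x_t'-x_t)$. Success gives $\omega_t'=\omega_t+b_tv$. If all earlier requests in the block succeeded, then $\|h_t\|\le r+\kappa ar=\sigma_\eta$. Hence $\mathrm{TV}(\mu,\mu_b)\le L\eta$.

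The last $b_t$ is zero, so the last vector has the same law under $\mu$ and $\mu_b$. Draw that vector once, and couple the two conditional laws given it maximally. This produces blocks $\omega$ and $\omega'$, each of law $\mu$, whose last vectors always agree. They satisfy $\omega'=\omega+(b_tv)$ except with probability $\mathrm{TV}(\mu,\mu_b)$.

The two copies reach the same end state even on failure, so the construction can be repeated block by block. Given the joint past and the $b_t$, each block of either copy has the correct law. Both trajectories therefore have the correct law, and $(\omega_t)$ is independent of $(b_t)$. Any $j$ specified blocks all fail with probability at most $(L\eta)^j$. A union bound finishes the proof. ∎

**Proof of Lemma 5.** Condition on $(\omega_t)$. Let $Z$ and $\tilde Z$ have rows $\zeta_t^\top$ and $\tilde\zeta_t^\top$ for $t\in\mathcal T$.

Fix $q\in\mathcal W_v$. The entry $q^\top\tilde\zeta_t$ depends only on $b_{t-1}$ and $b_t$. In case (i) it increases in $b_t$ at rate at least $1/4$, and we reveal the $b$'s in increasing order of time. In case (ii) it increases in $b_{t-1}$ at that rate, and we reveal them in decreasing order.

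In either case, each entry has conditional density at most $4/r$ given the entries already revealed. So $\tilde Zq$ has density at most $(4/r)^m$. A ball of radius $R\sqrt m$ in $\mathbb R^m$ has volume at most $(\sqrt{2\pi e}\,R)^m$, which gives
$$\mathbb P\big(\|\tilde Zq\|\le2\tau r\sqrt m\big)\le(34\tau)^m.\tag{12}$$

Since $\|\tilde\zeta_t-\zeta_t\|\le Kr$, we have $\|\tilde Z-Z\|\le Kr\sqrt m$. Define the norm
$$\|q\|_*=\frac{\|Zq\|}{r\sqrt m}+K\|q\|.$$
It does not depend on $(b_t)$, and $\|\tilde Zq\|\le r\sqrt m\,\|q\|_*$ for all $q$. A unit $q$ with $\|\tilde Zq\|<\tau r\sqrt m$ has $\|q\|_*\le\tau+2K\le3K$.

By the volume bound, $\mathcal W_v\cap\{\|q\|_*\le3K\}$ contains a $\tau$-net of itself in this norm with at most $(7K/\tau)^d$ points. If the event in the lemma occurs, some net point satisfies the event in (12). A union bound completes the proof. ∎

**Proof of Lemma 6.** Define a *partial request* for $h$ as follows. Freeze each coordinate independently with probability $\alpha$. Draw the frozen coordinates from the laws $\pi_i'$ and use them in both copies. On the other coordinates, whose laws are $\pi_i$, request the corresponding part of $h$.

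Let $e$ be the restriction of $h$ to the frozen coordinates. Success now means $u'=u+h-e$. Both inputs have the correct law, and by Lemma 1,
$$\mathbb P(\text{failure})\le\sqrt J\|h\|/2,\qquad\mathbb E\|e\|\le\sqrt\alpha\|h\|,\qquad\|h-e\|\le\|h\|.$$

Use the shifts
$$h_0=r_xB^+v_x,\qquad h_1=r_uv_u,\qquad h_j=-B^+A(x_j'-x_j)\quad(2\le j\le L-1).$$
Make partial requests at times $0,\dots,L-2$ and an ordinary request at time $L-1$. After the first failure, replace all later shifts by zero. Let $E$ be the event that nothing fails. On $E$ we have $S'=S$.

If the first two requests succeed, then $y_1'-y_1=r_xv_x-Be_0$ and
$$\|h_2\|\le a\big(a(r_x+\kappa\|e_0\|)+\kappa r_u\big).$$
Since $\kappa\sqrt\alpha\le1$, this gives $\mathbb E\|h_2\|\le2a^2r_x+a\kappa r_u\le3\tau/2$.

For $2\le j\le L-2$, success up to time $j$ gives $y_{j+1}'-y_{j+1}=-Be_j$. Therefore
$$\mathbb E\|h_{j+1}\|\le a\kappa\sqrt\alpha\,\mathbb E\|h_j\|\le\tfrac12\mathbb E\|h_j\|.$$
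It follows that $\sum_j\mathbb E\|h_j\|\le4\tau$. Some partial request thus fails with probability at most $2\tau\sqrt J=1/36$. The last request fails with probability at most
$$\frac1{24}+\mathbb P(\|h_{L-1}\|>\sigma)\le\frac1{24}+2^{3-L}\frac{3\tau}{2\sigma}\le\frac1{24}+\frac1{48}.$$

On $E$,
$$\|G_k(Y')-G_k(Y+v)\|\le\Lambda\kappa\|e_0\|/r_x+\|e_1\|/r_u.$$
The right side has mean at most $2\Lambda\kappa\sqrt\alpha\le1/144$. So the left side of (7) is at most $\frac1{36}+\frac1{24}+\frac1{48}+\frac1{36}<\frac18$. ∎

## Appendix B. Auxiliary lemmas

**Lemma 7 (maximal coupling).** For densities $\pi$ and $\pi'$ there are $X\sim\pi$ and $X'\sim\pi'$ with $\mathbb P(X\ne X')=\mathrm{TV}(\pi,\pi')$. The coupling is measurable in any parameter on which the densities depend measurably.

*Proof.* Draw $X$, and keep $X'=X$ with probability $\min\{1,\pi'(X)/\pi(X)\}$. Otherwise draw $X'$ from the density proportional to $(\pi'-\pi)_+$. ∎

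The next lemma is the classical Vapnik–Chervonenkis bound. We recall the proof because our vectors are not identically distributed.

**Lemma 8.** Let $X_1,\dots,X_N\in\mathbb R^d$ be independent, with $N>d$. With probability at least $1-\delta$, every open half-space $H$ satisfies
$$\sum_k\big[\mathbb P(X_k\in H)-\mathbf 1(X_k\in H)\big]\le2\sqrt{2N(d+1)\log\frac{eN}{d+1}}+\sqrt{\frac N2\log\frac1\delta}.$$

*Proof.* Symmetrization needs only independence. It bounds the expected supremum by $2\,\mathbb E\sup_H\sum_k\epsilon_k\mathbf 1(X_k\in H)$, where the $\epsilon_k$ are independent fair signs. By Sauer's lemma, half-spaces cut out at most $(eN/(d+1))^{d+1}$ subsets of the sample. The maximal inequality for finitely many sub-Gaussian variables gives the first term. The bounded differences inequality gives the second. ∎

**Lemma 9.** Let $\pi$ be an almost everywhere continuous density on $\mathbb R$, and let $\alpha\in(0,1)$. Then $\pi\ge(1-\alpha)\pi_0$ for some density $\pi_0$ of finite Fisher information.

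*Proof.* Put
$$\chi_m(t)=\min\Big\{(m-|t|)_+,\ \inf_{t'}\big(\sqrt{\pi(t')}+m|t-t'|\big)\Big\}.$$
These functions are nonnegative, Lipschitz and compactly supported. They lie below $\sqrt\pi$ and increase to it at every continuity point. Choose $m$ with $\int\chi_m^2\ge1-\alpha$, and set $\pi_0=\chi_m^2/\int\chi_m^2$. ∎

**Lemma 10** (Taylor et al., 2017, Theorem 4). Let $0\le\mu<M<\infty$, and let $(y_i,g_i,f_i)$ be finitely many triples in $\mathbb R^n\times\mathbb R^n\times\mathbb R$. There is a $\mu$-strongly convex, $M$-smooth $f$ with $f(y_i)=f_i$ and $\nabla f(y_i)=g_i$ if and only if, for all $i,j$,
$$2(M-\mu)\big(f_i-f_j-\langle g_j,y_i-y_j\rangle\big)\ge\|g_i-g_j\|^2+\mu M\|y_i-y_j\|^2-2\mu\langle g_i-g_j,y_i-y_j\rangle.$$
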